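\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hfill$\Box$\medskip}
\newcommand{\e}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\numberwithin{equation}{section}

\begin{document}

\title{Upper and lower bounds in ellipticity and dimension for the Lipschitz stability of parabolic optimal control problems with a mixed pointwise constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We consider semilinear parabolic control problems with one regular mixed constraint, under a second-order coercivity condition. The diffusion is a Dirichlet operator in divergence form with ellipticity ratio $\Lambda$ in dimension $N$. Stationary points which are uniformly close to the reference point are shown to be Lipschitz functions of the parameter, from $L^\infty$ to volume-normalized $L^p$, with constant at most $K(B\Lambda)^{\frac N2(\frac1q-\frac1p)}$ for $p\ge q$. Here $q>2$, $B$ and $K$ depend only on the horizon, the coercivity constant and pointwise bounds. Conversely, for every $q>2$ and $B\ge1$ we construct a strictly convex linear-quadratic problem and a family of operators for which the constant is at least of this order. Thus $p=2$ is the largest exponent for which every problem of the class has an operator-independent constant. For a diffusion coefficient that vanishes at one point, the optimal controls of the same problem are Lipschitz stable in $L^2$ but do not converge in $L^\infty$.}

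\medskip
\noindent{\bf Key words.} Solution stability, Mixed pointwise constraints, Parametric parabolic control, Ellipticity ratio, Lower bounds.

\noindent{\bf AMS Subject Classifications.} 49K20, 49K40, 90C31

\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be bounded and open, let $Q=\Omega\times(0,T)$ and $y_0\in L^\infty(\Omega)$, and let $A=-\operatorname{div}(a(x)\nabla)$ carry homogeneous Dirichlet conditions. To a parameter $w\in L^\infty(Q)$ we associate the problem $(P(w))$:
\begin{align}
&J(y,u,w)=\int_QL(x,t,y,u,w)\,dxdt\to\inf,\qquad u\in L^\infty(Q),\\
&\text{s.t.}\notag\\
&\partial_ty+Ay+f(x,t,y,w)=u+w\ \text{ in }Q,\qquad y(0)=y_0,\\
&g(x,t,y,u,w)\le0\ \text{ a.e. in }Q.
\end{align}
For $N=2,3$, Khanh \cite{Khanh} studied this problem near a reference parameter $\bar w$ and control $\bar u$, assuming $|g_u|\ge\gamma_0>0$ and a strict second-order condition. He proved that local solutions with $u_w$ in a small $L^\infty$-ball around $\bar u$ satisfy
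\begin{equation}\label{khanh}
\|u_w-\bar u\|_{L^2(Q)}\le K\|w-\bar w\|_{L^\infty(Q)},
\end{equation}
with similar estimates for states and multipliers. We ask how far the exponent $2$ in \eqref{khanh} can be raised, and for which $w$ the ball contains a solution.

For a fixed operator, one usually passes from $L^2$ to $L^\infty$ by repeated use of smoothing. This was done for parabolic problems with control constraints by Tr\"oltzsch \cite{Tr} and by Malanowski and Tr\"oltzsch \cite{MT}. Maximum-norm stability for elliptic problems with mixed constraints is due to Alt, Griesse, Metla and R\"osch \cite{AGMR}. For more recent stability results see \cite{DJV,JOV}. Exponentially weighted sensitivity estimates that are uniform in the horizon or in the size of the domain were obtained in \cite{GSS,GSW}. We know of no earlier lower bound in terms of the ellipticity ratio or the dimension.

Smoothing estimates deteriorate when ellipticity is lost. On the other hand, the state equation and the adjoint equation each obey a maximum principle that does not involve $A$, $\Omega$ or $N$. One might therefore expect the deterioration to be a defect of the method. In this paper we show that it is not. We obtain upper and lower bounds for the $L^p$ Lipschitz constant, both of the form
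$$(B\Lambda)^{\frac N2(\frac1q-\frac1p)},\qquad q\le p\le\infty.$$
Every problem satisfying the assumptions obeys the upper bound for some $q>2$ and $B$. For every $q>2$ and $B$, some problem obeys the lower bound. The examples are linear-quadratic, their constraint is of bottleneck type \cite{BT}, and the perturbation is a constant source.

The lower bound rests on the following observation. Replace $A$ by a number $\lambda$ in the linearized optimality system. Convexity makes the resulting boundary value problem in time uniquely solvable for real $\lambda$, but a mixed constraint can make it singular at a non-real $\lambda$ of arbitrarily small argument. The function $(A-\lambda)^{-1}1$ can then be recovered from the perturbed solution. Self-adjointness bounds this function in $L^2$, but not in $L^p$. Our operators are modelled on known operators with $p$-dependent spectrum \cite{Arendt,DST}. For the upper bound we take the value of the constraint as a new control, as in \cite{MRT}, and combine Gr\"oger's interpolation argument \cite{Groger} with Davies' exponential weights \cite{Davies}.

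Section 2 contains the assumptions and the three main theorems. Sections 3 and 4 prepare the upper bound, and Sections 5 and 6 the lower bounds. The theorems are proved in Section 7.

\section{Assumptions and statement of the main results}

To compare different domains we use the normalized norms
$$\|h\|_p=\Big(\frac1{|Q|}\int_Q|h|^p\,dxdt\Big)^{1/p},\qquad \|h\|_\infty=\|h\|_{L^\infty(Q)}.$$
They are nondecreasing in $p$, and the value $+\infty$ is allowed. Functions on $\Omega$ are regarded as time-independent functions on $Q$. We impose one of two conditions on $A$.

\medskip
\noindent$(\mathbf{H1})$ $A=-\operatorname{div}(a\nabla)$ with Dirichlet conditions, where $a(x)$ is a measurable real symmetric matrix and $\alpha I\le a(x)\le\Lambda\alpha I$ a.e., for some $\alpha>0$ and $1\le\Lambda<\infty$.

\medskip
\noindent$(\mathbf{H1'})$ $A$ is a nonnegative self-adjoint operator in $L^2(\Omega)$, and $P_t=\e^{-tA}$ satisfies $0\le P_th\le1$ whenever $0\le h\le1$.

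\medskip
Condition $(H1)$ implies $(H1')$; see \cite[Chapter 1]{Davies}. Parabolic equations are understood in the semigroup sense. For a right-hand side in $L^2(Q)$ and zero initial value, the solution lies in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))$. This justifies the integrations by parts below.

\medskip
\noindent$(\mathbf{H2})$ $f(x,t,0,w)=0$ and $f_y\ge C_f$ for some $C_f\in\mathbb R$.

\medskip
\noindent$(\mathbf{H3})$ $L,f,g$ are measurable in $(x,t)$ and $C^2$ in the other variables. For each $M$ there is $k_M$ such that, for a.a. $(x,t)$, the following holds on $\{|y|,|u|,|w|\le M\}$. The three functions are $k_M$-Lipschitz, and their first and second derivatives in $(y,u)$ are $k_M$-Lipschitz and bounded by $k_M$.

\medskip
We write $\xi=(y,u,\varphi,e)$ and $H(x,t,\xi,w)=L+\varphi(f-u-w)+eg$.

\begin{definition}
A function $\xi\in L^\infty(Q)^4$ is a stationary point of $(P(w))$ if
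\begin{equation}\label{KKT}
\begin{aligned}
&\partial_ty+Ay+H_\varphi=0,\quad y(0)=y_0,\qquad -\partial_t\varphi+A\varphi+H_y=0,\quad\varphi(T)=0,\\
&H_u=0,\qquad g\le0,\quad e\ge0,\quad eg=0.
\end{aligned}
\end{equation}
\end{definition}

These are the first-order conditions of \cite{Khanh}. Fix a stationary point $\bar\xi$ of $(P(\bar w))$. A bar over a function means evaluation at $(\bar\xi,\bar w)$.

\medskip
\noindent$(\mathbf{H4})$ $|\bar g_u|\ge\gamma_0>0$ a.e. in $Q$.

\medskip
\noindent$(\mathbf{H5})$ There is $\sigma>0$ such that $\bar H_{uu}\ge\sigma$ a.e. and
$$\mathcal Q(z,v):=\int_Q(\bar H_{yy}z^2+2\bar H_{yu}zv+\bar H_{uu}v^2)\,dxdt\ge\sigma\int_Qv^2\,dxdt$$
whenever $v\in L^2(Q)$ and $\partial_tz+Az+\bar f_yz=v$, $z(0)=0$.

\medskip
In \cite{Khanh} it is assumed that $\bar H_{uu}\ge\varrho>0$ and $\mathcal Q(z,v)>0$ for $v\ne0$. Under $(H1)$ this is equivalent to $(H5)$. Indeed, suppose that $\|v_n\|_{L^2(Q)}=1$, $v_n\rightharpoonup v$ and $\mathcal Q(z_n,v_n)\to0$. Then $z_n\to z$ in $L^2(Q)$, and lower semicontinuity forces $v=0$. Hence $\liminf\mathcal Q(z_n,v_n)\ge\varrho$, a contradiction.

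A constant is called \emph{structural} if it depends only on $T$, $C_f$, $(k_M)$, $\gamma_0$, $\sigma$ and an upper bound for $\|\bar\xi\|_\infty+\|\bar w\|_\infty$. Once these are fixed, it is independent of $N$, $\Omega$ and $A$.

\begin{theorem}\label{upper}
Assume $(H1')$ and $(H2)$--$(H5)$. There are structural constants $q\in(2,\infty)$, $r_*>0$ and $K,B\ge1$ with the following properties. Let $\xi_i$ be a stationary point of $(P(w_i))$ with $\|u_i-\bar u\|_\infty\le r_*$ and $\|w_i-\bar w\|_\infty\le r_*$, $i=1,2$.

\noindent$(i)$ For $2\le p\le q$ one has $\|\xi_1-\xi_2\|_p\le K\|w_1-w_2\|_p$.

\noindent$(ii)$ If $(H1)$ holds, then for $q\le p\le\infty$,
$$\|\xi_1-\xi_2\|_p\le K(B\Lambda)^{\frac N2(\frac1q-\frac1p)}\|w_1-w_2\|_\infty.$$

\noindent$(iii)$ If $(H1)$ holds and $\|w-\bar w\|_\infty\le r_*(B\Lambda)^{-\frac N{2q}}$, then $(P(w))$ has exactly one stationary point with $\|u-\bar u\|_\infty\le r_*$.
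\end{theorem}

\begin{example}[the model problem]\label{model}{\rm
Let $\Omega$ be the unit ball, $T=2$ and $b>0$, and let $\chi=\chi(t)$ be the indicator function of $(1,2)$. For $1\le\Lambda\le\infty$ put
\begin{equation}\label{op}
A=-\frac1{N^2}\operatorname{div}\big(\max\{\Lambda^{-1},|x|^2\}\nabla\big).
\end{equation}
For $\Lambda<\infty$ this operator satisfies $(H1)$ with ratio $\Lambda$. For $\Lambda=\infty$ we take the Friedrichs extension from $C_c^\infty(\Omega)$. Its form is a Dirichlet form, so $(H1')$ holds. For a constant parameter $w\equiv s\in\mathbb R$ consider
\begin{equation}\label{M}
\begin{aligned}
&\int_Q\Big(\frac12u^2-\chi\,(u-by)\Big)dxdt\to\inf,\\
&\partial_ty+Ay=u+s,\quad y(0)=0,\qquad u-by\le1-\chi.
\end{aligned}
\end{equation}
For $s=0$, the point $\bar\xi=(0,0,0,\chi)$ is stationary, and $(H2)$--$(H5)$ hold with $\gamma_0=\sigma=1$. So all structural constants depend on $b$ alone. If $N\in\{2,3\}$ and $\Lambda<\infty$, all hypotheses of \cite[Theorem 2.1]{Khanh} are met.

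By Lemma \ref{foc}, problem \eqref{M} has a unique minimizer $u_s$ in $L^2(Q)$, and any local solution in $L^\infty(Q)$ equals $u_s$. In particular $u_0=0$.}
\end{example}

\begin{theorem}\label{lower}
Let $q\in(2,\infty)$ and $B\ge1$ be arbitrary. There are $b,c,C,r_0>0$, depending only on $q$ and $B$, such that for all $N\ge1$ and $1\le\Lambda<\infty$ the model problem has the following properties.

\noindent$(i)$ For $q\le p\le\infty$,
$$\liminf_{s\to0}\frac{\|u_s-u_0\|_p}{|s|}\ge c\,(B\Lambda)^{\frac N2(\frac1q-\frac1p)}-1.$$

\noindent$(ii)$ If $C(B\Lambda)^{-\frac N{2q}}<|s|\le r_0$, then $\|u_s-u_0\|_\infty>r_0$.
\end{theorem}

\begin{theorem}\label{degenerate}
Let $q,b,r_0$ be as in Theorem \ref{lower}, and let $N\ge1$ and $\Lambda=\infty$. Then $\|u_s-u_0\|_2\le C|s|$ for all $s$, with $C=C(b)$. However,
$$\|u_s-u_0\|_\infty>r_0\quad\text{for }0<|s|\le r_0,\qquad
\liminf_{s\to0}\frac{\|u_s-u_0\|_p}{|s|^{q/p}}>0\quad\text{for }q<p<\infty.$$
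\end{theorem}

\begin{remark}{\rm
$(a)$ For each problem, \eqref{khanh} improves to some $L^q$, $q>2$, with a structural constant. No exponent larger than $2$ has this property for all problems.

$(b)$ For fixed $N$ and $p>2$, the number $\frac N2(\frac12-\frac1p)$ is the smallest power of $\Lambda$ that is valid for the whole class. For $p=\infty$ it equals $1/2$ if $N=2$ and $3/4$ if $N=3$. By Theorems \ref{upper}$(iii)$ and \ref{lower}$(ii)$, the power $N/4$ also governs the size of the perturbations for which a small $L^\infty$-ball contains a stationary point.

$(c)$ For $\Lambda=1$, a dilation turns \eqref{op} into $-\Delta$ on the ball of radius $N$. So for the heat equation and any $p>2$, the constant grows at most exponentially in $N$, and every prescribed exponential rate is exceeded by some problem.

$(d)$ These sharpness statements concern the class of problems. We do not determine the best $q$ and $B$ for an individual problem.

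$(e)$ The instability in \eqref{M} comes from the mixed constraint. The cost is affine in $y$, so under a fixed constraint on $u$ alone the optimal control would not depend on $s$.}
\end{remark}

\section{Analysis of the state equation}

Define the positive operator
$$(\K h)(t)=\int_0^TP_{|t-t'|}h(t')\,dt'.$$
Under $(H1')$, $P_t$ is a contraction on every $L^p(\Omega)$. Therefore $\|\K h\|_p\le T\|h\|_p$.

\begin{lemma}\label{comp}
Assume $(H1')$. Let $h\in L^2(Q)$ and $c\in L^\infty(Q)$ with $c\ge-c_0$, $c_0\ge0$. The solution of $\partial_tz+Az+cz=h$, $z(0)=0$, satisfies $|z|\le\e^{c_0T}\K|h|$. The same holds for the backward equation with $z(T)=0$.
\end{lemma}
\begin{proof}
Take $m\ge\|c\|_\infty$. The function $\tilde z=\e^{mt}z$ solves $\partial_t\tilde z+A\tilde z=(m-c)\tilde z+\e^{mt}h$, and $0\le m-c\le m+c_0$. Since $P_t$ is positive, the Picard series of $\tilde z$ is dominated termwise by the series with $m+c_0$ and $|h|$ in place of $m-c$ and $h$. Hence $|z(t)|\le\int_0^t\e^{c_0(t-t')}P_{t-t'}|h(t')|\,dt'$. For the backward equation, reverse time.
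\end{proof}

Under $(H1)$, we call a Lipschitz function $\phi:\mathbb R^N\to\mathbb R$ \emph{admissible} if $|\nabla\phi|\le(\Lambda\alpha)^{-1/2}$. If only $(H1')$ is assumed, only $\phi=0$ is admissible. The next lemma is of a classical type \cite{Davies,FS}. We include a proof because we need the dependence on $N$. Its norms are taken with respect to Lebesgue measure on $\Omega$.

\begin{lemma}\label{ultra}
Assume $(H1)$, let $\phi$ be admissible, and put $P_t^\kappa=\e^{-\kappa\phi}P_t\e^{\kappa\phi}$ for $\kappa\ge0$. Then
$$\|P_t^\kappa\|_{L^2\to L^2}\le\e^{\kappa^2t},\qquad\|P_t^1\|_{L^2\to L^\infty}\le2^N\e^{3t}(\alpha t)^{-N/4}.$$
\end{lemma}
\begin{proof}
Let $z=P_th$. Since $a\nabla\phi\cdot\nabla\phi\le1$,
$$\frac12\frac d{dt}\int_\Omega\e^{-2\kappa\phi}z^2=-\int_\Omega\e^{-2\kappa\phi}\big(a\nabla z\cdot\nabla z-2\kappa z\,a\nabla z\cdot\nabla\phi\big)\le\kappa^2\int_\Omega\e^{-2\kappa\phi}z^2.$$
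This gives the first bound. Next we use Nash's inequality
$$\|z\|_{L^2}^{2+4/N}\le N^{-1}\|\nabla z\|_{L^2}^2\|z\|_{L^1}^{4/N},\qquad z\in H^1(\mathbb R^N)\cap L^1(\mathbb R^N).$$
It holds even with the constant $2/(\pi\e N)$, by the Euclidean logarithmic Sobolev inequality and Jensen's inequality \cite[Chapter 6]{BGL}. It yields $\frac d{dt}\|z\|_{L^2}^{-4/N}\ge4\alpha\|h\|_{L^1}^{-4/N}$. So $\|P_t\|_{L^1\to L^2}\le(4\alpha t)^{-N/4}$, and by duality $\|P_t\|_{L^1\to L^\infty}\le(\alpha t)^{-N/2}$.

Let $h\ge0$ and $p\ge2$. The kernel of $P_t$ has mass at most one, so H\"older's inequality gives
$$P_t^1h\le\big[P_t^p(h^{p/2})\big]^{1/p}\big[P_t(h^p)\big]^{1/(2p)}.$$
Taking the $L^{2p}$-norm, we get $\|P_t^1\|_{L^p\to L^{2p}}\le\e^{pt}(\alpha t)^{-N/(4p)}$. Apply the first bound for the time $4^{-n}t$, and then this estimate with $p_j=2^j$ and $t_j=3\cdot4^{-j}t$ for $j=1,\dots,n$. The total time is $t$. Since
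$$\sum_{j\ge1}p_jt_j=3t,\qquad\prod_{j\ge1}(\alpha t_j)^{-N/(4p_j)}=2^N(3\alpha t)^{-N/4},$$
the second bound follows as $n\to\infty$.
\end{proof}

Let $L^p_\phi(\Omega)$ and $L^p_\phi=L^p_\phi(Q)$ denote the Lebesgue spaces with weight $\e^{-2\phi(x)}$. For admissible $\phi$ and $2\le p\le\infty$, the Riesz--Thorin theorem shows that $P_t$ has norm at most $\e^t$ on $L^p_\phi(\Omega)$. Consequently
\begin{equation}\label{Kw}
\|(\K h)(t)\|_{L^p_\phi(\Omega)}\le\e^TT^{1-1/p}\|h\|_{L^p_\phi},\qquad\|\K h\|_{L^p_\phi}\le T\e^T\|h\|_{L^p_\phi}.
\end{equation}

\section{Stability of the optimality system}

In this section $(H1')$ and $(H2)$--$(H5)$ hold, and all constants are structural. The first lemma is \cite[Lemma 5.1]{Khanh} with control of the constants.

\begin{lemma}\label{loc}
There are $\delta_0,C>0$ such that every stationary point $\xi$ of $(P(w))$ with $\delta:=\|u-\bar u\|_\infty+\|w-\bar w\|_\infty\le\delta_0$ satisfies $\|\xi-\bar\xi\|_\infty\le C\delta$.
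\end{lemma}
\begin{proof}
The difference $y-\bar y$ solves a linear equation with a bounded potential $c\ge C_f$ and a right-hand side bounded by $C\delta$. Lemma \ref{comp} gives $\|y-\bar y\|_\infty\le C\delta$. Hence $|g_u|\ge\gamma_0/2$ along $\xi$ if $\delta_0$ is small. Then $e=(\varphi-L_u)/g_u$ and
$$-\partial_t\varphi+A\varphi+(f_y+g_y/g_u)\varphi=-L_y+g_yL_u/g_u.$$
The potential and the right-hand side differ from their reference values by at most $C\delta$. Subtracting the equation for $\bar\varphi$ and using Lemma \ref{comp}, we bound $\varphi-\bar\varphi$ and then $e-\bar e$.
\end{proof}

Given $\gamma\in L^2(Q)$ and $R=(R_y,R_u,R_\varphi,R_e)\in L^2(Q)^4$, consider the following system for $d=(z,v,\psi,\eta)$:
\begin{align}
&\partial_tz+Az+\bar f_yz-v+R_\varphi=0,\qquad z(0)=0,\label{l1}\\
&\bar g_yz+\bar g_uv+R_e=\gamma,\label{l2}\\
&-\partial_t\psi+A\psi+\bar f_y\psi+\bar H_{yy}z+\bar H_{yu}v+\bar g_y\eta+R_y=0,\qquad\psi(T)=0,\label{l3}\\
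&\bar H_{yu}z+\bar H_{uu}v-\psi+\bar g_u\eta+R_u=0.\label{l4}
\end{align}
By $(H4)$ we can eliminate $v$ and solve \eqref{l1} forward, and then eliminate $\eta$ and solve \eqref{l3} backward. So there is a unique solution $d=\mathcal D(\gamma,R)$. By Lemma \ref{comp} and \eqref{Kw}, for admissible $\phi$,
\begin{equation}\label{Dbound}
\|\mathcal D(\gamma,R)\|_{L^p_\phi}\le C_0\big(\|\gamma\|_{L^p_\phi}+\|R\|_{L^p_\phi}\big),\qquad2\le p\le\infty.
\end{equation}
Put $\mathcal M\gamma=-\eta$, where $\eta$ is the last component of $\mathcal D(\gamma,0)$.

\begin{lemma}\label{contr}
There are $\tau>0$, $q\in(2,\infty)$ and $\theta,\vartheta\in(0,1)$ such that $I-\tau\mathcal M$ has norm at most $\vartheta$ on $L^p_{\theta\phi}$, for all $p\in[2,q]$ and all admissible $\phi$.
\end{lemma}
\begin{proof}
Let $R=0$. Test \eqref{l3} with $z$ and \eqref{l4} with $v$, add, and use \eqref{l1} and \eqref{l2}. This gives $\int_Q\gamma\,\mathcal M\gamma=\mathcal Q(z,v)$. Since $\|\gamma\|_2\le C\|v\|_2$, condition $(H5)$ yields $\int_Q\gamma\,\mathcal M\gamma\ge\sigma_1\int_Q\gamma^2$ with some $\sigma_1\in(0,C_0)$. For $\tau=\sigma_1/C_0^2$, the norm of $I-\tau\mathcal M$ on real or complex $L^2(Q)$ is therefore at most $\vartheta_0=(1-\sigma_1^2/C_0^2)^{1/2}<1$.

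By \eqref{Dbound}, its norms on complex $L^2_\phi$ and $L^\infty(Q)$ are at most some $C_1\ge1$. Interpolation with change of measure \cite{SW} gives the bound $\vartheta_0^{1-\theta}C_1^\theta$ on $L^2_{\theta\phi}$. The Riesz--Thorin theorem then gives the bound $(\vartheta_0^{1-\theta}C_1^\theta)^{2/p}C_1^{1-2/p}$ on $L^p_{\theta\phi}$. It remains to take $\theta$ and $q-2$ small.
\end{proof}

\begin{proposition}\label{trunc}
There are $\varepsilon>0$, $K,C\ge1$ and a map $\omega\mapsto d_\omega\in L^q(Q)^4$, defined for $\|\omega\|_\infty\le\varepsilon$ and with $d_0=0$, such that:

\noindent$(a)$ if $\|d\|_\infty\le\varepsilon$, then $\bar\xi+d$ is a stationary point of $(P(\bar w+\omega))$ if and only if $d=d_\omega$;

\noindent$(b)$ $\|d_{\omega_1}-d_{\omega_2}\|_{L^p_{\theta\phi}}\le K\|\omega_1-\omega_2\|_{L^p_{\theta\phi}}$ for $2\le p\le q$ and admissible $\phi$;

\noindent$(c)$ the function $Z=|d_{\omega_1}-d_{\omega_2}|$ satisfies $Z\le C(\K Z+\|\omega_1-\omega_2\|_\infty)$ a.e. in $Q$.
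\end{proposition}
\begin{proof}
For $d\in\mathbb R^4$ and $\omega\in\mathbb R$ put
$$\mathcal R(d,\omega)=\nabla_\xi H(\bar\xi+d,\bar w+\omega)-\nabla_\xi H(\bar\xi,\bar w)-\nabla_\xi^2H(\bar\xi,\bar w)d.$$
By $(H3)$, if $|d_i|,|\omega_i|\le\varepsilon\le1$, then
\begin{equation}\label{rem}
|\mathcal R(d_1,\omega_1)-\mathcal R(d_2,\omega_2)|\le C\varepsilon|d_1-d_2|+C|\omega_1-\omega_2|.
\end{equation}
The constants in this proof do not depend on $\varepsilon$. Let $\Pi$ be the projection of $\mathbb R^4$ onto $\{|d|\le\varepsilon\}$. With $d=(z,v,\psi,\eta)=\mathcal D(\gamma,R)$, define
$$\mathcal F_\omega(\gamma,R)=\Big(\min\{-\bar g,\ \gamma+\tau(\bar e+\eta)\},\ \mathcal R(\Pi d,\omega)\Big).$$
The first component equals $\gamma$ exactly when
\begin{equation}\label{compl}
\bar g+\gamma\le0,\qquad\bar e+\eta\ge0,\qquad(\bar g+\gamma)(\bar e+\eta)=0.
\end{equation}

Let $\|\cdot\|$ be the norm of $L^p_{\theta\phi}$, $2\le p\le q$, and let $\Delta$ denote increments. By Lemma \ref{contr}, \eqref{Dbound} and \eqref{rem}, there is $C_2\ge1$ such that the increments of the two components of $\mathcal F$ have norms at most
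$$\vartheta\|\Delta\gamma\|+C_2\|\Delta R\|\qquad\text{and}\qquad C_2\varepsilon(\|\Delta\gamma\|+\|\Delta R\|)+C_2\|\Delta\omega\|.$$
If $\varepsilon\le\vartheta(1-\vartheta)/(2C_2^2)$, then $\mathcal F_\omega$ is a contraction with factor $(1+\vartheta)/2$ for the norm $\|\gamma\|+C_2\vartheta^{-1}\|R\|$. Its fixed point is Lipschitz in $\omega$ and vanishes for $\omega=0$. It does not depend on $p$ or $\phi$, since all these spaces lie in $L^2(Q)$. Let $d_\omega$ be its image under $\mathcal D$. Then $(b)$ follows from \eqref{Dbound}.

If $\|d\|_\infty\le\varepsilon$, then $\Pi d=d$. Moreover, system \eqref{KKT} for $\bar\xi+d$ is the same as \eqref{l1}--\eqref{l4} and \eqref{compl} with $R=\mathcal R(d,\omega)$ and $\gamma=g-\bar g$. This proves $(a)$.

For $(c)$, let $d,\gamma,R$ now denote the differences of the objects belonging to $\omega_1$ and $\omega_2$. They satisfy \eqref{l1}--\eqref{l4}, and \eqref{compl} implies $\gamma\eta\ge0$. Put $X=|z|+|\psi|+|R|$. Equation \eqref{l4} gives $|\eta|\le C(|v|+X)$. Multiplying \eqref{l4} by $v$ and using \eqref{l2}, we find
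$$\sigma v^2\le\bar H_{uu}v^2+\gamma\eta=v(\psi-\bar H_{yu}z-R_u)+\eta(\bar g_yz+R_e)\le CX(|v|+X).$$
Hence $Z=|d|\le CX$. Duhamel's formula for \eqref{l1} and \eqref{l3} gives $|z|+|\psi|\le C\K(Z+|R|)$, and \eqref{rem} gives $|R|\le C\varepsilon Z+C\|\omega_1-\omega_2\|_\infty$. Thus
$$Z\le C\K Z+C\varepsilon Z+C\|\omega_1-\omega_2\|_\infty.$$
We choose $\varepsilon$ so small that also $C\varepsilon\le1/2$, and $(c)$ follows.
\end{proof}

\section{First-order optimality conditions for the model problem}

In this section constants depend only on $b$. Of the operator \eqref{op} we use only $(H1')$.

\begin{lemma}\label{foc}
Problem \eqref{M} has a unique minimizer $u=u_s$ in $L^2(Q)$, and any local solution in $L^\infty(Q)$ equals $u_s$. There are $\varphi,\eta\in L^2(Q)$ such that
\begin{align}
&-\partial_t\varphi+A\varphi=b\eta,\quad\varphi(2)=0,\qquad u=\varphi-\eta,\label{m1}\\
&\chi+\eta\ge0,\qquad(\chi+\eta)(u-by-1+\chi)=0.\label{m2}
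\end{align}
Moreover $\|u_s\|_2\le C|s|$, and
\begin{equation}\label{m3}
\|y\|_p+\|\varphi\|_p+\|\eta\|_p\le CD_p,\qquad D_p:=\|u_s\|_p+|s|,\qquad2\le p\le\infty.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{comp}, $u\mapsto u-by$ is an affine homeomorphism of $L^2(Q)$ and of $L^\infty(Q)$. So the feasible set is nonempty, closed and convex. The cost is strongly convex and continuous on $L^2(Q)$, which gives a unique minimizer.

For a feasible $u$, solve $-\partial_t\varphi+A\varphi-b\varphi=-bu$, $\varphi(2)=0$, and put $\eta=\varphi-u$. This is \eqref{m1}. If $\partial_tz+Az=v$ and $z(0)=0$, then $\int_Q\varphi v=\int_Qb\eta z$. So the derivative of the cost in the direction $v$ is $-\int_Q(\chi+\eta)(v-bz)$. Since $v-bz$ is arbitrary, local optimality in either space implies \eqref{m2}. By convexity, \eqref{m2} implies global optimality in $L^2(Q)$.

Lemma \ref{comp} gives \eqref{m3} and $\|\varphi\|_2\le C\|u\|_2$. Finally, feasibility and \eqref{m2} imply $\eta(u-by)\ge0$. Together with $\int_Q\varphi(u+s)=\int_Qb\eta y$, this yields
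$$\int_Qu^2=\int_Qu(\varphi-\eta)=-s\int_Q\varphi-\int_Q\eta(u-by)\le|s|\int_Q|\varphi|.$$
Therefore $\|u\|_2\le C|s|$.
\end{proof}

\begin{lemma}\label{root}
For all large $b$ there are $\lambda=b+i\pi+o(1)$ $(b\to\infty)$ and Lipschitz functions $Y,\Phi:[0,2]\to\mathbb C$ such that $Y(0)=\Phi(2)=0$,
\begin{equation}\label{ode}
Y'+(\lambda-b\chi)Y=(1-\chi)\Phi,\qquad-\Phi'+(\lambda-b\chi)\Phi=-b^2\chi Y,
\end{equation}
and $m:=\int_0^2\Phi\,dt\ne0$.
\end{lemma}
\begin{proof}
Let $\Theta(\zeta)=(1-\e^{-2\zeta})/(2\zeta)$ and $\lambda=b+\zeta$. Define
\begin{align*}
&Y=\e^{-\lambda}\frac{\sinh\lambda t}{\lambda},&&\Phi=\e^{\lambda(t-1)}&&\text{on }[0,1],\\
&Y=\Theta(\lambda)\e^{-\zeta(t-1)},&&\Phi=-b^2\Theta(\lambda)\e^{-\zeta}\frac{\sinh\zeta(2-t)}{\zeta}&&\text{on }(1,2].
\end{align*}
These functions satisfy the end conditions and solve \eqref{ode} on both intervals. The function $Y$ is continuous, and $\Phi$ is continuous if and only if
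$$\Theta(\zeta)+\frac1{b^2\Theta(b+\zeta)}=0.$$
On the disc $|\zeta-i\pi|\le1$ we have $b\,\Theta(b+\zeta)\to1/2$ uniformly. So the left-hand side tends uniformly to $\Theta(\zeta)$, which vanishes at $i\pi$. By Hurwitz's theorem there are roots $\zeta=\zeta_b\to i\pi$. For these roots,
$$\frac mb=\frac{1-\e^{-\lambda}}{b\lambda}-b\,\Theta(\lambda)\e^{-\zeta}\frac{\cosh\zeta-1}{\zeta^2}\longrightarrow\frac1{\pi^2}.$$
Hence $m\ne0$ for large $b$.
\end{proof}

From now on $b$ is large and $\lambda\notin\mathbb R$ is given by Lemma \ref{root}. We put
\begin{equation}\label{V}
V=1+\lambda(A-\lambda)^{-1}1\in L^2(\Omega;\mathbb C).
\end{equation}

\begin{proposition}\label{split}
There are $C,r_0>0$ such that for every $s$ one can write $sV=V_1+V_2$ with
$$\|V_1\|_p\le CD_p\quad(2\le p\le\infty),\qquad\|V_2\|_2\le(CD_p)^{p/2}\quad(2\le p<\infty),$$
and with $V_2=0$ if $D_\infty\le2r_0$.
\end{proposition}
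\begin{proof}
Let $E=\chi(u-by)-(1-\chi)\eta$ and $\Xi=|\eta|+|u-by|$. Consider a point where $\Xi<1$. If $t<1$, the constraint is inactive there, so $\eta=0$. If $t>1$, then $\chi+\eta>0$, so $u=by$. In both cases $E=0$. Hence, for $2\le p<\infty$,
\begin{equation}\label{E}
|E|\le\Xi\,\mathbf 1_{\{\Xi\ge1\}}\le\Xi^{p/2}.
\end{equation}
The state equation and \eqref{m1} can be written as
\begin{align*}
\partial_ty+Ay-b\chi y&=(1-\chi)\varphi+s+E,\\
-\partial_t\varphi+A\varphi-b\chi\varphi&=-b^2\chi y-bE.
\end{align*}
Multiply these equations by $\Phi$ and $Y$ respectively, and integrate by parts in $t$ only. The boundary terms vanish, and \eqref{ode} gives
\begin{align*}
(A-\lambda)\int_0^2\Phi y\,dt&=\int_0^2\big[b^2\chi Yy+(1-\chi)\Phi\varphi\big]dt+sm+\int_0^2\Phi E\,dt,\\
(A-\lambda)\int_0^2Y\varphi\,dt&=-\int_0^2\big[b^2\chi Yy+(1-\chi)\Phi\varphi\big]dt-b\int_0^2YE\,dt.
\end{align*}
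Adding the two identities and applying $(A-\lambda)^{-1}$, we obtain $sV=V_1+V_2$ with
$$V_1=s+\frac\lambda m\int_0^2(\Phi y+Y\varphi)\,dt,\qquad V_2=-\frac\lambda m(A-\lambda)^{-1}\int_0^2(\Phi-bY)E\,dt.$$
Since $A$ is self-adjoint, the resolvent has norm at most $1/|\operatorname{Im}\lambda|$ in $L^2(\Omega)$. By \eqref{m3}, $\|V_1\|_p+\|\Xi\|_p\le CD_p$. The bound for $V_2$ now follows from \eqref{E}. If $r_0$ is small and $D_\infty\le2r_0$, then $\Xi<1$ a.e., so $E=0$ and $V_2=0$.
\end{proof}

\section{Resolvent estimates for the model operators}

Let $q\in(2,\infty)$ and $B\ge1$ be given, and put $\beta=\frac12-\frac1q$. Let $k=\sqrt\lambda$ and $\nu=\sqrt{1/4-\lambda}$, both with positive real part. Since $\lambda=b+i\pi+o(1)$, we have $\operatorname{Im}k\to0$ and $\operatorname{Re}\nu\to0$ as $b\to\infty$. We fix $b=b(q,B)$ so large that
\begin{equation}\label{choice}
|\operatorname{Im}k|+\frac1{4|k|}\le\beta,\qquad\operatorname{Re}\nu\le\beta,\qquad\frac{|\lambda|}4\ge\max\{B,\e^{2/\beta}\}.
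\end{equation}
The operator \eqref{op} commutes with orthogonal transformations. So $V$ is radial. It solves $-\operatorname{div}(a\nabla V)=\lambda V$ weakly and equals $1$ on $\partial\Omega$.

\begin{lemma}\label{res}
There is $c=c(q,B)>0$ such that for all $N\ge1$, $1\le\Lambda<\infty$ and $q\le p\le\infty$,
$$\|V\|_p\ge c\,(B\Lambda)^{\frac N2(\frac1q-\frac1p)}.$$
\end{lemma}
\begin{proof}
Dilate $\Omega$ to the ball of radius $r_1=N\sqrt\Lambda$. This preserves the normalized norms, and the coefficient becomes $a(r)=\max\{1,r^2/N^2\}$. Introduce
$$\rho=\int_0^ra^{-1/2}\,dr',\qquad\mu=r^{N-1}\sqrt a,\qquad U=(N\mu/r_1^N)^{1/2}\,V.$$
Then $\rho=r$ for $r\le N$, and $r_1$ corresponds to $\rho_1=N+\frac N2\log\Lambda$. Moreover,
\begin{equation}\label{mass}
U(\rho_1)=1,\qquad\frac1{|\Omega|}\int_{|x|<r}|V|^2dx=\int_0^{\rho(r)}|U|^2d\rho.
\end{equation}
With primes denoting derivatives in $\rho$, the radial equation is $(\mu V')'+k^2\mu V=0$. Here $\mu=\rho^{N-1}$ for $\rho\le N$ and $\mu=N^{N-1}\e^{\rho-N}$ for $\rho\ge N$. Therefore
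$$U''+k^2U=hU,\qquad h=\frac{(N-1)(N-3)}{4\rho^2}\quad(\rho<N),\qquad h=\frac14\quad(\rho>N).$$
If $\Lambda>1$, then $U$ is continuous at $\rho=N$, and $U'$ jumps there by $U(N)/(2N)$.

Put $F=|U+iU'/k|+|U-iU'/k|$, so that $F\ge2|U|$. From
$$(U\pm iU'/k)'=\mp ik(U\pm iU'/k)\pm ihU/k$$
we get $F'\le(|\operatorname{Im}k|+|h|/|k|)F$ away from $\rho=N$. Since $|k|\ge2$, the jump multiplies $F$ by at most $1+1/(2N|k|)\le2$. Let $\rho_0=N/|k|$. Using $|h|\le N^2/(4\rho^2)$ on $(0,N)$ and \eqref{choice}, we obtain
$$\int_{\rho_0}^{\rho_1}\Big(|\operatorname{Im}k|+\frac{|h|}{|k|}\Big)d\rho\le N\beta+\frac N4+\frac{N\beta}2\log\Lambda.$$
As $F(\rho_1)\ge2$, Gronwall's inequality yields
\begin{equation}\label{F0}
F(\rho_0)\ge\e^{-N}\Lambda^{-N\beta/2}.
\end{equation}

Note that $\rho_0+1/|k|\le2\rho_0\le N$. The function $W(t)=U(\rho_0+t/|k|)$ satisfies $|W''|\le\frac54|W|$ on $[0,1]$. Hence, with absolute constants,
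$$F(\rho_0)\le2\big(|W(0)|+|W'(0)|\big)\le C\big(\|W\|_{L^2(0,1)}+\|W''\|_{L^2(0,1)}\big)\le C|k|^{\frac12}\Big(\int_0^{2\rho_0}|U|^2\Big)^{\frac12}.$$
The ball $\{|x|<2\rho_0\}$ occupies the fraction $(|\lambda|\Lambda/4)^{-N/2}$ of $\Omega$. So \eqref{mass}, \eqref{F0} and H\"older's inequality give
$$\|V\|_p\ge C^{-1}|k|^{-\frac12}\,\e^{-N}\Lambda^{-N\beta/2}\Big(\frac{|\lambda|\Lambda}4\Big)^{\frac N2(\beta+\frac1q-\frac1p)}.$$
By \eqref{choice}, $(|\lambda|/4)^{N\beta/2}\ge\e^N$ and $|\lambda|/4\ge B$. The assertion follows.
\end{proof}

\begin{lemma}\label{res0}
If $\Lambda=\infty$, then $V(x)=|x|^{-N/2+N\nu}$. In particular, $V$ is unbounded.
\end{lemma}
\begin{proof}
On $0<r<1$ the radial equation reads $r^2V_{rr}+(N+1)rV_r+N^2\lambda V=0$. Its solutions are the linear combinations of $r^{-N/2\pm N\nu}$. Since $\operatorname{Re}\nu>0$, only the multiples of $r^{-N/2+N\nu}$ belong to $L^2(\Omega)$. The boundary condition fixes the multiple. Finally, $\operatorname{Re}\nu<1/2$ by \eqref{choice}.
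\end{proof}

\section{Proof of the main results}

\noindent{\bf Proof of Theorem \ref{upper}.}
Take $q$ and $\theta$ from Lemma \ref{contr}, and $\varepsilon$ and $K$ from Proposition \ref{trunc}. By Lemma \ref{loc}, there is a structural $r_*\in(0,\varepsilon]$ such that the stationary points in the theorem satisfy $\|\xi_i-\bar\xi\|_\infty\le\varepsilon$. Proposition \ref{trunc}$(a)$ gives $\xi_i=\bar\xi+d_{w_i-\bar w}$. So $(i)$ is Proposition \ref{trunc}$(b)$ with $\phi=0$.

Now assume $(H1)$. For arbitrary $\omega_1,\omega_2$ with $\|\omega_i\|_\infty\le\varepsilon$, put $Z=|d_{\omega_1}-d_{\omega_2}|$ and $\delta=\|\omega_1-\omega_2\|_\infty$. We claim that, with a structural $B\ge1$,
\begin{equation}\label{claim}
\|Z\|_\infty\le(B\Lambda)^{\frac N{2q}}\delta.
\end{equation}
Fix $x_0\in\Omega$ and let $\phi(x)=|x-x_0|/\sqrt{\Lambda\alpha}$. The unit ball has volume $v_N\le(2\pi\e/N)^{N/2}$, so
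$$\int_{\mathbb R^N}\e^{-2\theta\phi}dx=v_N\,N!\,\Big(\frac{\sqrt{\Lambda\alpha}}{2\theta}\Big)^N\le(CN\Lambda\alpha)^{N/2}.$$
Proposition \ref{trunc}$(b)$ therefore bounds $\|Z\|_{L^q_{\theta\phi}}$ by $C^N(N\Lambda\alpha)^{N/(2q)}\delta$. By Proposition \ref{trunc}$(c)$ and \eqref{Kw},
$$\|Z(t)\|_{L^q_{\theta\phi}(\Omega)}\le C^N(N\Lambda\alpha)^{\frac N{2q}}\delta\qquad\text{for a.a. }t.$$
For $S>0$, Jensen's inequality and Lemma \ref{ultra}, applied with the admissible function $\theta\phi$, give
$$\e^{-\theta\phi}\big(P_SZ(t)\big)^{q/2}\le\e^{-\theta\phi}P_S\big(Z(t)^{q/2}\big)\le2^N\e^{3S}(\alpha S)^{-N/4}\|Z(t)\|_{L^q_{\theta\phi}(\Omega)}^{q/2}.$$
Letting $x_0$ range over a countable dense subset of $\Omega$ removes the weight on the left. We conclude that
\begin{equation}\label{PS}
\|P_SZ(t)\|_{L^\infty(\Omega)}\le C^N\e^{3S}(N\Lambda/S)^{\frac N{2q}}\delta.
\end{equation}
Iterating Proposition \ref{trunc}$(c)$ $N$ times, we get $Z\le C^N(\K^NZ+\delta)$. Here
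$$(\K^NZ)(t_0)=\int_{(0,T)^N}P_SZ(t_N)\,dt_1\cdots dt_N,\qquad S=\sum_{j=1}^N|t_j-t_{j-1}|\le NT.$$
By the inequality of arithmetic and geometric means,
$$(N/S)^{\frac N{2q}}\le\prod_{j=1}^N|t_j-t_{j-1}|^{-\frac1{2q}},$$
and the integral of this product is at most $C^N$. So \eqref{PS} yields $\|Z\|_\infty\le C^N\Lambda^{N/(2q)}\delta$. This is \eqref{claim} with $B=C^{2q}$.

Assertion $(ii)$ follows from $(i)$, \eqref{claim} and $\|Z\|_p\le\|Z\|_q^{q/p}\|Z\|_\infty^{1-q/p}$. Under the hypothesis of $(iii)$, estimate \eqref{claim} with $\omega_2=0$ gives $\|d_{w-\bar w}\|_\infty\le r_*\le\varepsilon$. So $\bar\xi+d_{w-\bar w}$ is stationary by Proposition \ref{trunc}$(a)$. Uniqueness follows from $(i)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}.}
Take $b$ as in \eqref{choice} and $r_0$ from Proposition \ref{split}. Let $q\le p\le\infty$ and $M=\liminf_{s\to0}D_p/|s|$. We may assume that $M<\infty$. Choose a sequence $s\to0$ along which $D_p/|s|\to M$. Since $D_q\le D_p$ and $q>2$,
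$$\|V_2/s\|_2\le(CD_q)^{q/2}/|s|\to0.$$
Hence $V_1/s\to V$ in $L^2(\Omega)$, and almost everywhere along a subsequence. By Fatou's lemma, or directly if $p=\infty$, we get $\|V\|_p\le CM$. Lemma \ref{res} now gives $(i)$.

If $|s|\le r_0$ and $\|u_s\|_\infty\le r_0$, then $V_2=0$, and so $|s|\,\|V\|_\infty\le2Cr_0$. By Lemma \ref{res}, this forces $|s|\le C'(B\Lambda)^{-N/(2q)}$ with $C'=C'(q,B)$. This proves $(ii)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{degenerate}.}
The $L^2$ estimate is part of Lemma \ref{foc}. If $0<|s|\le r_0$ and $\|u_s\|_\infty\le r_0$, then $V=V_1/s$ is bounded, which contradicts Lemma \ref{res0}.

Let $q<p<\infty$ and $0<|s|<1$. We show that $D_p\ge c_p|s|^{q/p}$ with $c_p>0$ independent of $s$. We may assume that $D_p<1$. Let $G$ be the ball centred at $0$ with $|G|/|\Omega|=D_p^p$. Lemma \ref{res0} gives
$$\|V\mathbf 1_G\|_2=(2\operatorname{Re}\nu)^{-1/2}D_p^{\,p\operatorname{Re}\nu}.$$
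On the other hand, by H\"older's inequality and Proposition \ref{split},
$$|s|\,\|V\mathbf 1_G\|_2\le\|V_1\|_p\,D_p^{\,p/2-1}+\|V_2\|_2\le C_pD_p^{\,p/2}.$$
Since $\frac12-\operatorname{Re}\nu\ge\frac1q$ and $D_p<1$, we obtain $|s|\le C_pD_p^{\,p/q}$, as claimed. Thus $\|u_s\|_p\ge c_p|s|^{q/p}-|s|$. As $q/p<1$, the theorem follows. \hfill$\Box$

\end{document}
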